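# Rank-Based Similarity Search: Reaching Most Points of Every Low-Dimensional Subset

Claude

*Autonomous unpublished manuscript*

**Abstract**—The published guarantees for rank-based similarity search assume a small expansion rate or disorder constant, and a single data point can destroy either. This paper gives an index that needs neither assumption. It is built on an arbitrary set $S$ of $n$ points in a metric space, uses only comparisons of the form "is $v$ closer to $y$ or to $z$?", and has one parameter $\omega$. It takes $\tilde O(\omega n)$ space and construction time, and answers $k$-NN queries in $\tilde O(\omega k)$ time. With high probability, for every subset $G\subseteq S$ of doubling constant $\lambda$ and every query, the result is within a factor $1+\varepsilon$ of the best result in $G\setminus E$. The exceptional set $E$ does not depend on the query and has at most $(2/\varepsilon)^{O(\log\lambda)}\,n\log n/\omega$ points. The index does not know $G$, and the rest of the data may be adversarial and may form a majority. Up to logarithmic factors and the constant in the exponent, this tradeoff is optimal even among indices that can read distance values. The proof rests on a pointwise measure of intrinsic dimensionality, the *punctured expansion rate*.

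**Index Terms**—Nearest neighbor search, rank-based search, intrinsic dimensionality, doubling dimension, outliers

## 1 Introduction

A similarity search index is *rank-based* if it compares similarity values but never computes with them. Such an index can work from relative judgments, is unaffected by monotone distortion of the distances, and controls its running time through fixed quotas. With the Rank Cover Tree (RCT), Houle and Nett [1] showed that a practical index of this kind can have a provable cost that depends on the intrinsic rather than the representational dimension.

Their measure of intrinsic dimensionality is the expansion rate $\delta$ of Karger and Ruhl [2]. As they point out, it is a fragile one. It can be linear in $n$ for points on a line, one insertion can change it arbitrarily, and its values on real data are large. The doubling constant $\lambda$ is better behaved, but the indices that exploit it rely on distance values to recognize scales. It is also a worst-case quantity, which a few high-dimensional points can inflate.

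This paper shows that comparisons suffice to exploit low doubling dimension wherever it occurs in the data, provided that a small number of points may be given up. The main contributions are as follows.

- **An index with no hypothesis on the data beyond the metric axioms** (Theorem 1). Suppose that an unknown subset $G$, holding a fraction $f$ of the data, has doubling constant $\lambda$. Then query time $(2/\varepsilon)^{O(\log\lambda)}\,k\log^5 n/(f\eta)$ suffices to compete, within a factor $1+\varepsilon$ and on every query, with all but a fraction $\eta$ of $G$. The cost is singly exponential in the doubling dimension $\log\lambda$ and independent of the spread.
- **A stronger guarantee for queries drawn from the data** (Theorem 2). For most held-out points of $G$, the index competes with the whole data set, at cost $\lambda^{O(1)}\log(2/\varepsilon)$ times a polylogarithm. It is exact if $1/\varepsilon$ is set to the spread.
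- **A link between the two notions of dimension** (Theorem 3). Modify the expansion rate so that one small ball may be ignored at each scale. The points with small modified rate form a doubling set, and this set contains nearly all of every doubling subset that is not too small.
- **Lower bounds** (Theorems 4 and 5). The size of the exceptional set is essentially optimal. Moreover, no index that compares only distances from the query, as the RCT does, can achieve our guarantee.

The results are theoretical. We have not optimized constants or logarithmic factors, and we report no experiments.

Section 2 reviews earlier work. Section 3 introduces the punctured expansion rate, and Section 4 describes the index. Section 5 contains the analysis, Section 6 the lower bounds, and Section 7 concluding remarks.

## 2 Related Work

### 2.1 Rank-Based Search

The RCT and its heuristic predecessor, the SASH [3], descend through random samples of increasing density and keep a fixed quota of points at each level. Goyal et al. [4], Lifshits and Zhang [5] and Tschopp et al. [6] analyze comparison-based search in terms of a disorder constant $\Gamma$. Haghiri et al. [7] use a strengthened expansion rate. One distant outlier can make any of these parameters linear in $n$. The same is true of the parameter in the analysis of the distance-based Cover Tree [8], [9].

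### 2.2 Doubling Dimension and Outliers

With distance values, $(1+\varepsilon)$-approximate search in doubling metrics is well understood [10], [11], [12]. Constant-factor search is also possible with an oracle that compares two arbitrary pairwise distances; see [13]. Our oracle compares only distances that share an endpoint. Fig. 1 summarizes the bounds.

| Index | Access | Hypothesis | Query time ($k=1$) | Competes with |
|---|---|---|---|---|
| RCT, constant sample rate [1] | comparisons | expansion rate $\delta$ | $\delta^{O(\log\log n)}\log^2 n$ | $S$, exactly |
| Combinatorial nets [5] | comparisons | disorder $\Gamma$ | $\Gamma^{O(1)}\log n$ | $S$, exactly |
| Net-tree [11] | distances | $S$ is $\lambda$-doubling | $\lambda^{O(1)}\log n+\varepsilon^{-O(\log\lambda)}$ | $S$, within $1+\varepsilon$ |
| This paper | comparisons | some $G$ of size $fn$ is $\lambda$-doubling | $(2/\varepsilon)^{O(\log\lambda)}\log^5 n/(f\eta)$ | $(1-\eta)\lvert G\rvert$ points of $G$, within $1+\varepsilon$ |

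Fig. 1. Hypotheses and query costs.

The closest work on outliers is that of Gottlieb and Krauthgamer [14], who use distance values to extract a large doubling subset. Their idea yields a weaker analogue of Theorem 1: delete nearly equilateral sets of size $\omega$ until none remain, and build a net-tree on the rest. This needs distances, and its query bound grows as $\omega^{O(\log(2/\varepsilon))}$, whereas ours is linear in $\omega$.

The closest predecessor of Theorem 2 is due to Clarkson [15]. He treats queries that are exchangeable with the data, using distance values and a packing condition on the whole space, with bounds that depend on the spread.

Several of our ingredients are borrowed. The random levels and quotas come from [1], [3]. Registering each point with its nearest samples recalls the bunches and clusters of Thorup and Zwick [16]. Searching a ring around a pivot goes back to Burkhard and Keller [17], and scanning outward from the query's position in sorted lists is used in [18]. Separating a dense cluster by a sparse ring appears in [19], [11]. Counting the scales at which a ball doubles in size is a standard device in metric embedding [20]. Guarantees that hold on a large subset are in the spirit of the Ramsey-type data structures of Mendel and Naor [21].

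## 3 Preliminaries

Let $(\mathcal U,d)$ be a metric space and let $S\subseteq\mathcal U$ have $n\ge2$ points. Logarithms are to base 2. We write $d_i(q,X)$ for the $i$th smallest distance from $q$ to $X$. A set $G$ is *$\lambda$-doubling*, where $\lambda\ge2$, if every ball of the metric space $G$ can be covered by $\lambda$ balls of half the radius.

Balls are counted in a reference set $P\supseteq S$ that has at most one point outside $S$:
$$B(x,t)=\{p\in P: d(x,p)\le t\}.$$
We take $P=S$, except in Theorem 2, where $P$ also contains the query.

### 3.1 The Oracle

Each $v\in\mathcal U$ has a linear order $\prec_v$ on $\mathcal U$ that sorts points by distance from $v$, with ties broken in an arbitrary fixed way. In unit time, the oracle reports whether $y\prec_v z$. We call $v$ the *anchor* of the comparison. The query may be any of the three points.

### 3.2 Level Sets

Let $L_0=S$ and $h=\lceil\log n\rceil$. For $j<h$, form $L_{j+1}$ by keeping each point of $L_j$ independently with probability $1/2$. Fix a constant $c>0$, and let $\beta=\lceil C\log n\rceil$ for a sufficiently large constant $C=C(c)$. The following lemma is our only use of randomness.

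**Lemma 1.** *With probability at least $1-n^{-c}$, every set $A$ of the form $B(x,t)$ or $B(x,t)\setminus B(a,\sigma)$, with $x,a\in P$, satisfies*
$$\frac{|A|}{2^{j+1}}-\beta\;\le\;|A\cap L_j|\;\le\;\frac{2|A|}{2^{j}}+\beta\qquad(0\le j\le h).\tag{1}$$

*Proof.* The variable $|A\cap L_j|$ is binomial, with mean $\nu$ between $|A|/2^j-1$ and $|A|/2^j$. By the Chernoff bounds [22], it exceeds $2\nu+u$ with probability at most $e^{-u/4}$, and it falls below $\nu/2-u$ with probability at most $e^{-u/4}$. Take $u=\beta-1$ and apply a union bound over the $h+1$ levels and the at most $2(n+1)^4$ distinct sets. □

### 3.3 Punctured Expansion Rate

The expansion rate of a set is the least $\delta$ such that doubling the radius of a ball centered in the set multiplies its size by at most $\delta$. We relax this by allowing one small ball to be discounted.

**Definition 1.** *For $\gamma,\alpha\ge1$, the* punctured expansion rate *of $x\in P$ is*
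$$\delta_{\gamma,\alpha}(x)=\sup_{t>0}\ \min_{a\in P}\ \frac{|B(x,\gamma t)\setminus B(a,t/\alpha)|}{|B(x,t)|}.$$
*We write $\delta_\gamma$ for $\delta_{\gamma,1}$.*

This quantity is nondecreasing in both $\gamma$ and $\alpha$. For an example, take points $x_1,\dots,x_n$ with $d(x_i,x_j)=2^i+2^j$ for $i\ne j$. The expansion rate is $n$, but puncturing at $x_1$ gives $\delta_\gamma(x_i)=O(\log 2\gamma)$ for every $i$.

The next lemma shows that the rate is small on average over any doubling subset, whatever the other points may be.

**Lemma 2 (Averaging).** *If $G\subseteq P$ is $\lambda$-doubling, then*
$$\sum_{x\in G}\delta_{\gamma,\alpha}(x)\le\lambda^{\lceil\log 8\gamma\rceil}\,\lceil\log 10\gamma\alpha\rceil\,|P|\log|P|.$$

*Proof.* Let $\tau$ range over the integer powers of 2. For $x\in G$, choose $a\in B(x,2\gamma\tau)$ maximizing $|B(a,\tau/(2\alpha))|$, and put
$$Z(x,\tau)=B(x,2\gamma\tau)\setminus B(a,\tau/\alpha).$$
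For $\tau\le t<2\tau$, the set $B(x,\gamma t)\setminus B(a,t/\alpha)$ lies in $Z(x,\tau)$. Hence
$$\delta_{\gamma,\alpha}(x)\le\sum_\tau\frac{|Z(x,\tau)|}{|B(x,\tau)|}.\tag{2}$$

Let $z\in Z(x,\tau)$. The balls of radius $\tau/(2\alpha)$ about $z$ and $a$ are disjoint, the second is at least as large as the first, and both lie in $B(z,5\gamma\tau)$. Therefore
$$|B(z,5\gamma\tau)|\ge2\,|B(z,\tau/(2\alpha))|.\tag{3}$$
Put $g=\lceil\log10\gamma\alpha\rceil$. If $\tau'\ge2^g\tau$, then $\tau'/(2\alpha)\ge5\gamma\tau$. So for fixed $z$, each residue class of $\log\tau$ modulo $g$ contains at most $\log|P|$ solutions of (3), and there are at most $g\log|P|$ solutions in all.

Now fix $z$ and $\tau$. The set $G\cap B(z,2\gamma\tau)$, if nonempty, lies in a ball of $G$ of radius $4\gamma\tau$. It can therefore be split into at most $\lambda^{\lceil\log8\gamma\rceil}$ parts of diameter at most $\tau$. The sum of $1/|B(x,\tau)|$ over the points $x$ of one part is at most 1. Summing (2) over $x\in G$, and grouping the terms by $z$ and $\tau$, gives the claim. □

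## 4 The Rank Window Index

Suppose that the query lies near a tight cluster containing many points. Seen from the query, these points are almost equidistant, and they can fill every quota. Seen from *inside* the cluster, however, the cluster occupies only an initial segment of the ranking, and the points close to the query have ranks close to that of the query. The Rank Window Index (RWI) therefore locates the query in the rankings of nearby sample points and inspects the entries around it.

Given a *coverage parameter* $\omega\ge1$, put
$$b=2\beta,\qquad Q=\lceil1250\,\omega\beta\rceil.$$
At each level $l$, every data point *registers* with at most $Q$ points of $L_l$. For $v\in L_l$ and $i<l$, the list $C_{l,i}(v)$ holds the points of $L_i$ registered with $v$ at level $l$, sorted by $\prec_v$.

The *$w$-window* of a point $z$ in such a list consists of the first $w$ entries, the last $w$ entries that precede $z$ in $\prec_v$, and the first $w$ entries that do not precede $z$. It is found by binary search. Construction and search share one routine (Fig. 2).

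> **RWI-Level**(*point $z$, width $w$, level $j$*)
> 1. If $|L_j|\le w$, let $W_j(z)=L_j$. Otherwise let $W_j(z)$ be the union of the $w$-windows of $z$ in the lists $C_{l,j}(v)$, over all $j<l\le h$ and $v\in F_l(z)$.
> 2. Let the set of *leaders* $F_j(z)$ consist of the $b$ points of $W_j(z)$ nearest to $z$.
>
> **RWI-Build**(*set $S$, coverage $\omega$*)
> 1. Draw the levels $L_0,\dots,L_h$.
> 2. For $l=h$ down to 0:
>    - For each $y\in S$, call RWI-Level$(y,Q,l)$ and register $y$ with the $Q$ points of $W_l(y)$ nearest to $y$.
>    - Form and sort the lists $C_{l,i}(v)$.
>
> **RWI-Find-$k$-Nearest**(*query $q$, size $k$*)
> 1. Let $w=\lceil1250\,\omega(\beta+k)\rceil$. For $j=h$ down to 0, call RWI-Level$(q,w,j)$.
> 2. Return the $k$ points of $W(q)=\bigcup_jW_j(q)$ nearest to $q$, in order.

Fig. 2. Construction and search. A set with fewer points than requested is taken whole.

We call the sequence of calls RWI-Level$(z,w,j)$, for $j=h,\dots,0$, a *descent* from $z$ of width $w$. The lists of level $l$ do not change after iteration $l$ of the construction. Hence the calls made for a data point during construction form a descent of width $Q$ in the finished index.

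## 5 Analysis

This section proves three theorems. In each, the points outside $G$ are unrestricted.

**Theorem 1 (All queries).** *Let $S$ be any set of $n$ points in a metric space, and let $\omega\ge1$. For $0<\varepsilon\le1$, put*
$$X_\varepsilon=\{x\in S:\delta_{896/\varepsilon}(x)\le\omega\}.$$
*Every $\lambda$-doubling subset $G\subseteq S$ satisfies*
$$|G\setminus X_\varepsilon|\le(2/\varepsilon)^{O(\log\lambda)}\,\frac{n\log n}{\omega}.\tag{4}$$
*With probability at least $1-n^{-c}$, the RWI uses $O(\omega n\log^2n)$ space, is built in $O(\omega n\log^4n)$ time, and has the following property simultaneously for all $q\in\mathcal U$, $k\le n$ and $\varepsilon$. The query takes $O(\omega(k+\log n)\log^3n)$ time, and its results $u_1,u_2,\dots$ satisfy*
$$d(q,u_i)\le(1+\varepsilon)\,d_i(q,X_\varepsilon)\qquad\text{for }i\le\min\{k,|X_\varepsilon|\}.$$

The exceptional set of the abstract is $E=G\setminus X_\varepsilon$. A query whose true neighbor lies outside $X_\varepsilon$ may miss that neighbor. The next theorem shows that, for queries taken from $G$ itself, the index usually competes with all of the data.

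**Theorem 2 (Held-out queries).** *Let $P$ be any set of $n+1$ points in a metric space, let $G\subseteq P$ be $\lambda$-doubling, and let $0<\varepsilon\le1$. All but*
$$O\big(\lambda^{13}\log(2/\varepsilon)\,n\log n/\omega\big)$$
*points $q\in G$ have the following property. With probability at least $1-n^{-c}$, the RWI built on $S=P\setminus\{q\}$ returns results satisfying $d(q,u_i)\le(1+\varepsilon)d_i(q,S)$ for all $i\le k\le n$. If $1/\varepsilon$ is the spread of $P$ (the ratio of its largest to its smallest distance), then these results are exact.*

**Theorem 3 (Structure).** *Let $\gamma\ge17$ and $K\ge1$. The set $X=\{x\in P:\delta_\gamma(x)\le K\}$ is $(K+1)$-doubling. It contains all but $\gamma^{O(\log\lambda)}|P|\log|P|/K$ points of every $\lambda$-doubling subset of $P$.*

We begin with three lemmas. Assume from now on that (1) holds. Fix a center $x\in P$, and write
$$m(t)=|B(x,t)|,\qquad\mu=6\beta,\qquad\ell(t)=\lfloor\log(m(t)/\mu)\rfloor.$$

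**Definition 2.** *A radius $t$ is* regular *if $m(t)\ge\mu$ and $m(7t)\le25\omega\,m(t)$. A regular radius $t$ is* settled *if every descent of width at least $Q$, from any $z\in\mathcal U$ with $d(x,z)\le t$, satisfies*
$$W_{\ell(t)}(z)\supseteq L_{\ell(t)}\cap B(x,3t).$$

Let $R(v;y,z)$ denote the *ring* of points $p\in P$ for which $d(v,p)$ lies between $d(v,y)$ and $d(v,z)$, endpoints included.

**Lemma 3.** *Let $t$ be settled and let $l=\ell(t)$. Consider a descent of width $w\ge Q$ from a point $z$ with $d(x,z)\le t$. Then $F_l(z)$ consists of $b$ points of $B(x,3t)$. For all $v\in F_l(z)$ and $y\in S\cap B(x,t)$:*

*(a) $y$ is registered with $v$ at level $l$;*

*(b) $R(v;y,z)\subseteq B(x,7t)$;*

*(c) if $i<l$, $y\in L_i$ and $|R(v;y,z)\cap L_i|\le w$, then $y\in W_i(z)$.*

*Proof.* We have $2^l\mu\le m(t)<2^{l+1}\mu$. By (1) and regularity,
$$|L_l\cap B(x,t)|\ge\mu/2-\beta=b,\qquad|L_l\cap B(x,7t)|\le100\omega\mu+\beta\le Q.$$
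The points of $L_l\cap B(x,t)$ belong to $W_l(z)$ and lie within $2t$ of $z$. So there are $b$ leaders, all within $2t$ of $z$ and hence in $B(x,3t)$.

(a) Since $t$ is settled, $v$ belongs to $W_l(y)$ in the descent made for $y$ during construction. Any point of $L_l$ at least as close to $y$ as $v$ is within $4t$ of $y$, and so lies in $B(x,5t)$. There are at most $Q$ such points, including $v$. Thus $y$ registers with $v$.

(b) Both $y$ and $z$ are within $4t$ of $v$, and $v$ is within $3t$ of $x$.

(c) By (a), $y$ occurs in $C_{l,i}(v)$. The entries from $y$ to the position of $z$ all lie in the ring, so there are at most $w$ of them. Hence $y$ is in the $w$-window of $z$. □

The next lemma is the main step. It passes from a coarse level directly to any finer level, whether or not a dense cluster intervenes.

**Lemma 4 (Transfer).** *Let $r\ge0$ and $0\le i\le h$. Let $\theta\ge2^{i+1}\mu$ be an integer, and put $N=\omega\theta$. Suppose that every regular radius $t$ with $m(t)\ge\theta$ is settled. Let $y\in L_i\cap B(x,r)$, and consider a descent from a point $z$ with $d(x,z)\le r$, of width*
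$$w\ge\max\{Q,\ 50N/2^i+\beta\}.$$
*If $|P|<\theta$, then $y\in W_i(z)$. Otherwise, let $s$ be the least radius with $s\ge r$ and $m(s)\ge\theta$. Suppose that $a\in P$ and $0<\sigma\le s/8$ satisfy*
$$|B(x,56s)\setminus B(a,\sigma)|\le N.\tag{5}$$
*Then either $y\in W_i(z)$, or all of the following hold:*

*(i) $|B(a,\sigma)|>24N$;*

*(ii) $\min\{d(a,y),d(a,z)\}\le3\sigma$;*

*(iii) $s\le2r$;*

*(iv) $W_0(z)$ contains at least $\min\{w,\theta\}$ points of $B(a,3\sigma)$.*

*Proof.* If $|P|<\theta$, then $|L_i|\le w$ by (1), and so $W_i(z)=L_i$. Assume that $|P|\ge\theta$. By the choice of $s$,
$$s>r\quad\Longrightarrow\quad m(s')<\theta\ \text{ for all }s'<s.\tag{6}$$

*Case 1: $m(7s)\le25N$.* Since $m(s)\ge\theta$, the radius $s$ is regular and therefore settled. Also $\ell(s)>i$. For any leader $v\in F_{\ell(s)}(z)$, the ring $R(v;y,z)$ lies in $B(x,7s)$. By (1), it has at most $50N/2^i+\beta\le w$ points of $L_i$. Lemma 3(c) gives $y\in W_i(z)$.

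*Case 2: $m(7s)>25N$.* Write $A=B(a,\sigma)$. By (5), more than $24N$ points of $A$ lie in $B(x,7s)$. This proves (i), and it also shows that $A\subseteq B(x,7s+2\sigma)\subseteq B(x,8s)$.

Put $t=8s$ and $l=\ell(t)>i$. Then
$$m(7t)\le N+|A|\le2m(t),$$
so $t$ is regular and therefore settled.

We claim that some leader lies in $A$. We have $2^l>m(t)/(2\mu)>2N/\beta$. By (1) and (5), the number of points of $L_l$ in $B(x,7t)\setminus A$ is at most $2N/2^l+\beta<b$. The $b$ points of $F_l(z)$ all lie in $B(x,3t)$, so one of them, $v$, belongs to $A$.

Suppose that (ii) fails. Then $d(v,y)$ and $d(v,z)$ both exceed $2\sigma$, whereas all of $A$ is within $2\sigma$ of $v$. Consequently
$$R(v;y,z)\subseteq B(x,56s)\setminus A.$$
By (1) and (5), this ring has at most $2N/2^i+\beta\le w$ points of $L_i$, and Lemma 3(c) gives $y\in W_i(z)$. We may therefore assume (ii).

Suppose next that $s>2r$. Since $|A|>\theta$, statement (6) shows that some point of $A$ is at distance at least $s$ from $x$. Then $d(x,a)\ge s-\sigma$, so both $y$ and $z$ are at distance at least $s-\sigma-r>3\sigma$ from $a$. This contradicts (ii), and (iii) follows.

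Finally, by Lemma 3(a), the list $C_{l,0}(v)$ contains $S\cap A$, which has at least $|A|-1\ge\theta$ points. The first $\min\{w,\theta\}$ entries of the list are thus within $2\sigma$ of $v$, and within $3\sigma$ of $a$. They belong to the window of $z$, which proves (iv). □

The descents of data points far from $x$ may go wrong. The following induction is unaffected by such errors, since an incorrectly registered point can occupy a window only at its true position in the ranking.

**Lemma 5.** *If $\delta_{448}(x)\le\omega$, then every regular radius is settled.*

*Proof.* We use downward induction on $m(t)$. Let $t$ be regular, let $i=\ell(t)$, and let $y\in L_i\cap B(x,3t)$. Consider a descent of width at least $Q$ from a point $z$ with $d(x,z)\le t$.

Apply Lemma 4 with $r=3t$ and $\theta=2m(t)$. Its hypothesis on settled radii holds by induction. Since $2^{i+1}\mu\le\theta<2^{i+2}\mu$, we have
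$$50N/2^i+\beta\le200\omega\mu+\beta\le Q,$$
so the width suffices. If $|P|<\theta$, we are done.

Otherwise, take $\sigma=s/8$. If $s=3t$, then $\sigma<t$ and so $m(\sigma)<\theta$. If $s>3t$, the same bound follows from (6). As $448\sigma=56s$, the assumption $\delta_{448}(x)\le\omega$ supplies a point $a$ satisfying (5).

Suppose that $y\notin W_i(z)$. By (iii), $\sigma\le3t/4$. By (ii), $B(a,\sigma)\subseteq B(x,3t+4\sigma)\subseteq B(x,6t)$. By (i), it follows that $m(7t)>24N=48\omega\,m(t)$, which contradicts the regularity of $t$. □

Say that a query $q$ *covers* a point $y\in S$ if $y\in W(q)$, or if $W(q)$ contains $k$ points within distance $(1+\varepsilon)d(q,y)$ of $q$. Let $X\subseteq S$ and $i\le k$. If $q$ covers each of its $i$ nearest points in $X$, then
$$d(q,u_i)\le(1+\varepsilon)\,d_i(q,X).\tag{7}$$
Indeed, either all $i$ of these points lie in $W(q)$, or one of them provides $k$ points of $W(q)$ within the stated distance.

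In the next two proofs we put $\kappa=2k+\mu$ and apply Lemma 4 with $z=q$ and $\theta=2^{i+1}\kappa$. The query width is large enough, because
$$50N/2^i+\beta=200\omega k+600\omega\beta+\beta\le w.$$
Note also that $\min\{w,\theta\}\ge k$.

**Proof of Theorem 1.** Take $P=S$. The bound (4) follows from Lemma 2 with $\gamma=896/\varepsilon$ and $\alpha=1$, together with Markov's inequality.

A descent of width $w\ge Q$ examines $O(h^2b)$ windows, each in $O(w+\log n)$ time. With linear-time selection, it costs $O(w\log^3n)$. This gives the query time, and the cost of the $n$ descents made during construction. By (1), $\sum_i|L_i|=O(n)$. The lists therefore have total length $O(Qhn)=O(\omega n\log^2n)$, and sorting them is within the stated bound.

By (7), it remains to show that every query $q$ covers every $x\in X_\varepsilon$. Take $x$ as the center. By Lemma 5, all regular radii are settled. Put
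$$r=d(q,x),\qquad\sigma_0=\varepsilon r/16,\qquad i=\max\{0,\lfloor\log(m(\sigma_0)/\kappa)\rfloor\},$$
so that $m(\sigma_0)<\theta=2^{i+1}\kappa$.

If $i=0$, let $Y=\{x\}$. If $i>0$, let $Y=L_i\cap B(x,\sigma_0)$. In the latter case, (1) gives $|Y|\ge\kappa/2-\beta\ge k$, and all of $Y$ is within $r+\sigma_0$ of $q$. In both cases, $q$ covers $x$ if $Y\subseteq W_i(q)$.

Suppose instead that some $y\in Y$ is not in $W_i(q)$. By Lemma 4, $|P|\ge\theta$. Take $\sigma=\varepsilon s/16$. Then $m(\sigma)<\theta$: if $s=r$ this holds because $\sigma=\sigma_0$, and otherwise it follows from (6). As $(896/\varepsilon)\sigma=56s$, the definition of $X_\varepsilon$ supplies a point $a$ satisfying (5). Hence (i)–(iv) hold.

By (iii), $\sigma\le\varepsilon r/8$. By (ii), $d(q,a)\le r+\sigma_0+3\sigma$. By (iv), $W(q)$ contains $k$ points whose distance from $q$ is at most
$$r+\sigma_0+6\sigma\le(1+\varepsilon)r.$$
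Thus $q$ covers $x$. The argument uses no random event other than (1), so it holds for all queries at once. □

**Proof of Theorem 2.** By Lemma 2 and Markov's inequality, all but the stated number of points $q\in G$ satisfy $\delta_{896,1/\varepsilon}(q)\le\omega$. Fix such a $q$, and take it as the center $x$. By Lemma 5, all regular radii are settled.

Let $y$ be one of the $k$ nearest points of $S$ to $q$. Apply Lemma 4 with $r=d(q,y)$, $i=0$ and $\theta=2\kappa$. If $|P|<\theta$, then $y\in W_0(q)$.

Otherwise, observe that every ball about $q$ of radius less than $r$ has at most $k<\theta$ points. Together with (6), this gives $m(s/16)<\theta$. Definition 1, applied with $t=s/16$, now supplies a point $a$ satisfying (5) with $\sigma=\varepsilon s/16$.

If $y\notin W_0(q)$, then (ii)–(iv) give $k$ points of $W(q)$ within distance $r+6\sigma\le(1+\varepsilon)r$ of $q$. So $q$ covers $y$, and (7) applies with $X=S$.

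If $1/\varepsilon$ is the spread, then (iii) would make $\sigma\le\varepsilon r/8$ smaller than every distance between distinct points of $P$, contradicting (i). In this case $y\in W_0(q)$ always, and the result is exact. □

If $S\cup\{q\}$ has expansion rate $\delta$, then $\delta_{896,\alpha}(q)\le\delta^{10}$ for every $\alpha$. The last proof therefore also gives exact search, with no exceptional points, in the classical setting whenever $\omega\ge\delta^{10}$.

**Proof of Theorem 3.** The second claim follows from Lemma 2 and Markov's inequality. For the first, consider a ball of $X$ of radius $2r$. Choose in it a maximal set $x_1,\dots,x_p$ with pairwise distances greater than $r$. The balls of radius $r$ about these points cover it, so it suffices to show that $p\le K+1$.

Put $t=r/4$, and number the points so that $|B(x_1,t)|$ is smallest. The balls $B(x_j,t)$ are disjoint and lie in $B(x_1,17t)$. Any ball $B(a,t)$ meets at most one of them. Hence $K\ge\delta_\gamma(x_1)\ge p-1$. □

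## 6 Lower Bounds

For $k=1$ and query time $T=\Theta(\omega\log^4n)$, Theorem 1 gives up $(2/\varepsilon)^{O(\log\lambda)}n\log^5n/T$ points of $G$. The next theorem shows that any index must give up $(2/\varepsilon)^{\Omega(\log\lambda)}n/T$ points. Its proof uses the hidden-neighbor queries familiar from black-box lower bounds [23].

**Theorem 4.** *Let $0<\varepsilon\le1/4$, and let $D\ge1$ and $T\ge\varepsilon^{-D}$ be integers. There are arbitrarily large sets $S$ with the following property. Consider any randomized index, with unlimited preprocessing, that learns about a query only through at most $T$ distances to points of $S$. Then there is a $2^{O(D)}$-doubling set $G\subseteq S$ with*
$$|G|\ge(2\varepsilon)^{-D}\,\frac{n}{18T}$$
*such that, for every $x\in G$, some query $q$ is answered with probability at least $1/2$ by a point farther than $(1+\varepsilon)d(q,x)$.*

*Proof.* Let $p=\lceil1/\varepsilon\rceil-1$, so that $1/(2\varepsilon)\le p<1/\varepsilon$. Form a *group* by placing $\lceil8T/p^D\rceil$ points at each site of the grid $\{1,\dots,p\}^D$. Distinct points at the same site are at distance 1, and other pairs are at the $\ell_\infty$ distance of their sites. A group has $M$ points, where $8T\le M\le9T$.

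Let $S$ consist of any number of groups. Points in groups $g\ne g'$ are at distance $10p|g-g'|$. For each $x\in S$, add to its group a query $q_x$ that is at distance $p$ from $x$, at distance $p+1$ from the other data points of the group, and at distance $p$ from the other queries of the group. These distances form a metric. Since $(1+\varepsilon)p<p+1$, the only acceptable answer to $q_x$ is $x$.

Fix a group and the random choices of the index. Consider the run in which every distance into this group is reported as $p+1$. The run on $q_x$ is identical unless $x$ is one of the at most $T$ points probed. So the index succeeds for at most $T+1\le M/4$ points $x$ of the group.

Averaging over the random choices, at most half of the points of the group have success probability above $1/2$. At least half of the sites therefore contain a point with success probability at most $1/2$. Let $G$ contain one such point from each such site of every group. Then $|G|\ge(n/M)\,p^D/2$. Moreover, $G$ is isometric to a subset of a row of $D$-dimensional grids, and so is $2^{O(D)}$-doubling. □

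The RCT and the SASH anchor every query-time comparison at the query. The RWI departs from them in its binary searches, which are anchored at data points. This change is necessary, even when there are no outliers.

**Theorem 5.** *For every $n\ge2$ there is a 3-doubling set $S$ of $n$ points with the following property. Consider any randomized index that learns about a query only through at most $T$ comparisons anchored at the query. Then there are at most $4T+2$ points $x\in S$ for which the query $x$ returns $x$ with probability at least $1/2$.*

*Proof.* Let $d(x_i,x_j)=2^i+2^j$ for $i\ne j$. A ball of radius $2r$ with more than one point contains only points $x_j$ with $2^j<2r$. Those with $2^j\le r/2$ form a set of diameter at most $r$, and there are at most two others. So $S$ is 3-doubling.

The query $x_i$ ranks $x_i$ first and the remaining points by index. Fix the random choices, and consider the run in which every comparison is answered by index order. It involves at most $2T$ points, and the run on $x_i$ is identical unless $x_i$ is one of them. Hence at most $2T+1$ of the queries succeed. The success probabilities therefore sum to at most $2T+1$, and the claim follows. □

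On this set, any approximation guarantee relative to $S\setminus E$ forces each query $x\notin E$ to return $x$. An index anchored at the query must therefore give up all but $O(T)$ points. By contrast, the punctured expansion rates of the set are $O(\log2\gamma)$, so for fixed $\varepsilon$ the RWI gives up none with constant $\omega$.

## 7 Conclusion

Rank-based search does not require bounded expansion, nor does it require that the whole data set be low-dimensional. A single index, built from comparisons in near-linear time for fixed coverage, competes with every doubling subset apart from a query-independent set of exceptional points. The tradeoff between the number of these points and the query time is optimal, even among distance-based indices, up to logarithmic factors and the constant in the exponent.

Two observations underlie the result. At a typical point of a doubling subset, any large failure of the expansion condition is caused by one small cluster. That cluster can be bypassed by reading ranks from inside it. It remains to reduce the logarithmic factors and the exponent of $\lambda$, and to determine whether rank windows improve on the RCT in practice.

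## References

[1] M. E. Houle and M. Nett, "Rank-based similarity search: Reducing the dimensional dependence," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 37, no. 1, 2015.

[2] D. R. Karger and M. Ruhl, "Finding nearest neighbors in growth-restricted metrics," in *Proc. STOC*, 2002.

[3] M. E. Houle and J. Sakuma, "Fast approximate similarity search in extremely high-dimensional data sets," in *Proc. ICDE*, 2005.

[4] N. Goyal, Y. Lifshits, and H. Schütze, "Disorder inequality: A combinatorial approach to nearest neighbor search," in *Proc. WSDM*, 2008.

[5] Y. Lifshits and S. Zhang, "Combinatorial algorithms for nearest neighbors, near-duplicates and small-world design," in *Proc. SODA*, 2009.

[6] D. Tschopp, S. Diggavi, P. Delgosha, and S. Mohajer, "Randomized algorithms for comparison-based search," in *Proc. NIPS*, 2011.

[7] S. Haghiri, D. Ghoshdastidar, and U. von Luxburg, "Comparison-based nearest neighbor search," in *Proc. AISTATS*, 2017.

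[8] A. Beygelzimer, S. Kakade, and J. Langford, "Cover trees for nearest neighbor," in *Proc. ICML*, 2006.

[9] Y. Elkin and V. Kurlin, "A new near-linear time algorithm for k-nearest neighbor search using a compressed cover tree," in *Proc. ICML*, 2023.

[10] R. Krauthgamer and J. R. Lee, "Navigating nets: Simple algorithms for proximity search," in *Proc. SODA*, 2004.

[11] S. Har-Peled and M. Mendel, "Fast construction of nets in low-dimensional metrics and their applications," *SIAM J. Comput.*, vol. 35, no. 5, 2006.

[12] J. Giliberti, S. Har-Peled, J. Sauer, and A. Vakilian, "Graph-based nearest-neighbor search without the spread," arXiv:2602.06633, 2026.

[13] R. Raychaudhury, A. Esmailpour, S. Galhotra, and S. Sintos, "Metric k-clustering using only weak comparison oracles," arXiv:2601.19333, 2026.

[14] L.-A. Gottlieb and R. Krauthgamer, "Proximity algorithms for nearly doubling spaces," *SIAM J. Discrete Math.*, vol. 27, no. 4, 2013.

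[15] K. L. Clarkson, "Nearest neighbor queries in metric spaces," *Discrete Comput. Geom.*, vol. 22, 1999.

[16] M. Thorup and U. Zwick, "Approximate distance oracles," *J. ACM*, vol. 52, no. 1, 2005.

[17] W. A. Burkhard and R. M. Keller, "Some approaches to best-match file searching," *Commun. ACM*, vol. 16, no. 4, 1973.

[18] R. Fagin, R. Kumar, and D. Sivakumar, "Efficient similarity search and classification via rank aggregation," in *Proc. SIGMOD*, 2003.

[19] P. Indyk and R. Motwani, "Approximate nearest neighbors: Towards removing the curse of dimensionality," in *Proc. STOC*, 1998.

[20] J. Fakcharoenphol, S. Rao, and K. Talwar, "A tight bound on approximating arbitrary metrics by tree metrics," *J. Comput. Syst. Sci.*, vol. 69, no. 3, 2004.

[21] M. Mendel and A. Naor, "Ramsey partitions and proximity data structures," *J. Eur. Math. Soc.*, vol. 9, no. 2, 2007.

[22] R. Motwani and P. Raghavan, *Randomized Algorithms*. Cambridge Univ. Press, 1995.

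[23] R. Krauthgamer and J. R. Lee, "The black-box complexity of nearest-neighbor search," *Theor. Comput. Sci.*, vol. 348, 2005.
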